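# Almost sure convergence of mini batch stochastic gradient methods based on a noise-free restart

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Franchini, Porta, Ruggiero, Trombini and Zanni proved that, for a smooth convex finite-sum problem, the stochastic gradient method with a constant learning rate converges almost surely to a solution when the gradient estimates are unbiased and have summable conditional variances. This note gives a short, self-contained proof. If the noise is switched off at a late iteration, what remains is a convergent trajectory of gradient descent. Markov's inequality shows that, with high probability, the true iterates stay close to this trajectory forever. The proof needs no Robbins–Siegmund lemma, no martingale convergence theorem and no dense subset of solutions. It covers every learning rate below $2/L$, where the original statement requires a learning rate below $1/L$.

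**KEYWORDS** Stochastic gradient methods; variable mini batch size; almost sure convergence; nonexpansive maps

**MATHEMATICS SUBJECT CLASSIFICATIONS** 65K10; 90C15; 90C25

## 1. Introduction

This note concerns the finite-sum problem

$$\min_{x\in\mathbb{R}^d} F(x)\equiv\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

in which every $\nabla f_i$, and hence $\nabla F$, is $L$-Lipschitz continuous. Its solution set is denoted by $X^*$. From a given point $x^{(0)}$, the mini batch stochastic gradient (SG) method [1,2] with learning rate $\alpha>0$ computes

$$x^{(k+1)}=x^{(k)}-\alpha g^{(k)}_{\mathcal N_k},\qquad g^{(k)}_{\mathcal N_k}=\frac1{|\mathcal N_k|}\sum_{i\in\mathcal N_k}\nabla f_i(x^{(k)}), \tag{2}$$

where the mini batch $\mathcal N_k\subseteq\{1,\dots,N\}$ is random.

The main theorem of Franchini et al. [3, Theorem 2.3] assumes that $F$ is convex, $X^*\neq\emptyset$, $\alpha<1/L$, and that the estimates $g^{(k)}_{\mathcal N_k}$ are unbiased with almost surely (a.s.) summable conditional variances. It concludes that $\{x^{(k)}\}$ converges a.s. to a point of $X^*$. The usual proof applies the Robbins–Siegmund lemma [4] to the distance from a fixed solution. Since the limit is a random solution, a further argument is then needed to treat all solutions at once.

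We measure instead the distance from the gradient descent trajectory that starts at $x^{(n)}$. This distance is zero at time $n$, so we only have to show that it stays small, and an elementary maximal inequality does this.

## 2. Convergence analysis for the stochastic gradient method

We treat first the method without noise and then the method with a variable mini batch size. Throughout, $0<\alpha<2/L$ and

$$Tx=x-\alpha\nabla F(x).$$

The Lipschitz continuity of $\nabla F$ enters through the usual bound

$$F(z)\le F(x)+\nabla F(x)^T(z-x)+\frac L2\|z-x\|^2. \tag{3}$$

### 2.1. Full batch

When the whole sum is used, (2) is the iteration of $T$. Suppose that $F$ is convex and $X^*\ne\emptyset$. We need two classical facts, and we include their standard proofs (cocoercivity of the gradient [5, Theorem 2.1.5] and Fejér monotonicity).

The first fact is that $T$ does not increase distances. Given $x$ and $y$, put $p=\nabla F(x)-\nabla F(y)$ and $z=x-p/L$. Combining (3) with the convexity inequality $F(z)\ge F(y)+\nabla F(y)^T(z-y)$ gives

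$$F(x)-F(y)-\nabla F(y)^T(x-y)\ge\frac{\|p\|^2}{2L}.$$

Exchanging $x$ and $y$ and adding, we get $p^T(x-y)\ge\|p\|^2/L$. As $Tx-Ty=x-y-\alpha p$, it follows that

$$\|Tx-Ty\|^2\le\|x-y\|^2-\alpha\Big(\frac2L-\alpha\Big)\|\nabla F(x)-\nabla F(y)\|^2. \tag{4}$$

The second fact is that

$$\text{for every }x\in\mathbb R^d,\text{ the sequence }\{T^jx\}\text{ converges to a point of }X^*. \tag{5}$$

Indeed, (4) with $y\in X^*$ shows that the distance from $T^jx$ to each solution is nonincreasing and that $\sum_j\|\nabla F(T^jx)\|^2<\infty$. So the sequence has a limit point, which is stationary and hence a solution. The distance to this solution is nonincreasing and tends to zero along a subsequence, which proves (5).

### 2.2. Variable mini batch size

Let $\mathbb E_k$ be the conditional expectation given $\mathcal F_k=\sigma(x^{(0)},\dots,x^{(k)})$, and set

$$e^{(k)}=g^{(k)}_{\mathcal N_k}-\nabla F(x^{(k)}),\qquad \sigma_k^2=\mathbb E_k[\|e^{(k)}\|^2].$$

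Each $x^{(k)}$ and $e^{(k)}$ takes finitely many values, so no question of integrability arises. In [3] the estimates are unbiased and the mini batches are chosen so that $\sigma_k^2\le\varepsilon_k$, with possibly random tolerances satisfying $\sum_k\varepsilon_k<\infty$ a.s. These assumptions amount to

$$\mathbb E_k[e^{(k)}]=0\quad\text{for all }k,\qquad \sum_k\sigma_k^2<\infty\quad\text{a.s.} \tag{6}$$

Restarting the exact method from a perturbed iterate is an old idea. It is used for deterministic errors with summable norms [6–8], and over finite time windows in the theory of asymptotic pseudotrajectories [9]. The works closest to this note are those of Cortild, Cartis and Peypouquet [10, proof of Theorem 2.11] and of Tamizholi, Chandak and Singh [11, Lemma 3]. Both use the restarted sequence, and a version of inequality (8) below, to bound the expected residual of the last iterate. The step added here is to make the comparison uniform over all later times, so that it yields the convergence of the iterates themselves. The model for this step is Kolmogorov's proof of the convergence of random series [12, Section 2.5], which corresponds to $T$ being the identity.

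Our only probabilistic tool is a known maximal inequality, of the type due to Ville and Lenglart [13]. It is Markov's inequality applied at a stopping time.

**Lemma 2.1:** *For $k\ge n$, let $v_k$ and $s_k$ be nonnegative $\mathcal F_k$-measurable random variables with $\mathbb E_k[v_{k+1}]\le v_k+s_k$. Then, for all $\lambda,\eta>0$,*

$$\mathrm{Prob}\Big(\sup_{k\ge n}v_k>\lambda\Big)\le\frac{\mathbb E[v_n]+\eta}{\lambda}+\mathrm{Prob}\Big(\sum_{k\ge n}s_k>\eta\Big). \tag{7}$$

**Proof:** Let $\tau$ be the first $k\ge n$ at which $v_k>\lambda$ or $s_n+\dots+s_k>\eta$, with $\tau=\infty$ if there is none. Put $w_k=v_{\min(k,\tau)}$. Since $\{\tau>k\}\in\mathcal F_k$, we have $\mathbb E_k[w_{k+1}]\le w_k+s_k\mathbf 1_{\{\tau>k\}}$. Hence, for every $m\ge n$,

$$\mathbb E[w_m]\le\mathbb E[v_n]+\mathbb E\Big[\sum_{n\le k<\tau}s_k\Big]\le\mathbb E[v_n]+\eta.$$

On the event where $\max_{n\le k\le m}v_k>\lambda$ and $\sum_{k\ge n}s_k\le\eta$, we have $w_m>\lambda$. By Markov's inequality, this event has probability at most $(\mathbb E[v_n]+\eta)/\lambda$. Letting $m\to\infty$ gives (7). ■

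The lemma gives at once the non-convex result [3, Theorem 2.2]. We include it for completeness, although our proof of the main theorem does not use it.

**Theorem 2.2:** *Suppose that $F$ is bounded below, $0<\alpha<2/L$ and (6) holds. Then the iterates (2) satisfy $\|\nabla F(x^{(k)})\|\to0$ a.s.*

**Proof:** By (3) and (6), the hypothesis of Lemma 2.1 holds with $n=0$ and

$$v_k=F(x^{(k)})-\inf F+\alpha\Big(1-\frac{L\alpha}2\Big)\sum_{j<k}\|\nabla F(x^{(j)})\|^2,\qquad s_k=\frac{L\alpha^2}2\sigma_k^2.$$

Letting $\lambda\to\infty$ and then $\eta\to\infty$ in (7) gives $\sup_kv_k<\infty$ a.s. Thus $\sum_j\|\nabla F(x^{(j)})\|^2<\infty$ a.s. ■

The lower bound on $F$ is implicit in [3], and the example $F(x)=x$ shows that it cannot be dropped. We now come to the main theorem.

**Theorem 2.3:** *Suppose that $F$ is convex, $X^*\neq\emptyset$, $0<\alpha<2/L$ and (6) holds. Then the iterates (2) converge a.s. to a point of $X^*$.*

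**Proof:** Fix $n$ and let $y^{(k)}=T^{k-n}x^{(n)}$ for $k\ge n$. Then

$$x^{(k+1)}-y^{(k+1)}=\big(Tx^{(k)}-Ty^{(k)}\big)-\alpha e^{(k)}.$$

The term in parentheses is $\mathcal F_k$-measurable and $\mathbb E_k[e^{(k)}]=0$, so (4) yields

$$\mathbb E_k[\|x^{(k+1)}-y^{(k+1)}\|^2]\le\|x^{(k)}-y^{(k)}\|^2+\alpha^2\sigma_k^2. \tag{8}$$

Consider the random variable

$$D=\limsup_{j,k\to\infty}\Big(\|x^{(j)}-x^{(k)}\|+\mathrm{dist}(x^{(k)},X^*)\Big),$$

which does not depend on $n$. By (5), for every outcome the sequence $\{y^{(k)}\}$ converges to a point of $X^*$. The triangle inequality therefore gives $D\le3\sup_{k\ge n}\|x^{(k)}-y^{(k)}\|$.

By (8), Lemma 2.1 applies to $v_k=\|x^{(k)}-y^{(k)}\|^2$, for which $v_n=0$. With $\lambda=\delta^2$ we obtain, for all $\delta,\eta>0$,

$$\mathrm{Prob}(D>3\delta)\le\frac\eta{\delta^2}+\mathrm{Prob}\Big(\alpha^2\sum_{k\ge n}\sigma_k^2>\eta\Big).$$

By (6), the last term tends to zero as $n\to\infty$. Letting then $\eta\to0$ gives $\mathrm{Prob}(D>3\delta)=0$ for every $\delta>0$, that is, $D=0$ a.s. Thus, almost surely, $\{x^{(k)}\}$ is a Cauchy sequence and its limit lies in the closed set $X^*$. ■

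## 3. Comparison with existing proofs

The proof in [3], which is modelled on [14], follows the stochastic quasi-Fejér scheme set out in general form by Combettes and Pesquet [15, Proposition 2.3]. This scheme remains the standard one. Even in [10], where the restarted sequence is available, the convergence of the iterates (Theorem 2.13 there) is derived from the Robbins–Siegmund lemma, a countable dense set of solutions and Opial's lemma. Table 1 compares the two routes.

**Table 1.** What each proof needs after its one-step inequality.

| Task | Quasi-Fejér proof | Proof above |
|---|---|---|
| Controlling the noise | Robbins–Siegmund lemma, which rests on a stopping argument and the supermartingale convergence theorem | A stopping argument and Markov's inequality |
| Handling the random limit | A countable dense subset of $X^*$, a common null set and an approximation argument | No extra step, since (5) holds for every starting point |
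| Showing that the limit is a solution | Almost sure boundedness of the iterates and stationarity of their limit points | The deterministic fact (5) |

Quantitative forms of the quasi-Fejér scheme are developed in [16,17], again in terms of distances from solutions. In [18] the authors take a pathwise route, which avoids dense subsets. It requires the convergence of several error series, and this is obtained from martingale convergence together with a bound on the iterates. The proof above needs no preliminary bound on the stochastic iterates.

Our argument does use (4) for arbitrary pairs of points, whereas the quasi-Fejér scheme needs it only when one of the points is a solution. That scheme therefore applies to a wider class of iterations. For the convex problem (1), however, the general inequality costs only the few lines given in Section 2.1.

## 4. Conclusions

We have proved the main theorem of [3] under its original assumptions, including random variance bounds, and for the whole range $0<\alpha<2/L$. The proof consists of the elementary convergence of gradient descent and one application of Markov's inequality to a stopped sequence. The same maximal inequality also gives the non-convex result of [3], so neither theorem depends on martingale convergence theory.
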